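# The attainable gradient norm sequences of three-term conjugate descent methods with Wolfe line search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arman, Xu, Bayat and Long proved that two three-term conjugate descent methods satisfy $\liminf\|g_k\|=0$ under a strong Wolfe line search, a bounded level set and a Lipschitz gradient. We replace this conclusion by an exact one. For functions of $n\ge2$ variables that are bounded below and whose gradient has a given concave modulus of continuity, we characterize the infinite sequences $\{\|g_k\|\}$ that these methods can generate with Wolfe steps. In the Lipschitz case, a positive sequence $\{a_k\}$ occurs if and only if it is bounded and
$$\sum_{k}\Big(\frac1{S_k}+\frac{|a_{k+1}-a_k|}{\sqrt{S_k}}\Big)<\infty,\qquad S_k=\sum_{i\le k}a_i^{-2}.$$
For Lipschitz gradients and bounded level sets, with $n\ge3$ and Armijo constant at most $1/2$, we determine all possible nonincreasing lower bounds for $\|g_k\|$.

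**Keywords.** Three-term conjugate gradient method, global convergence, Wolfe line search, prescribed convergence curve, Whitney extension

## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^n}f(x),\tag{1.1}$$
where $f$ is of class $C^1$ with gradient $g$. A conjugate gradient (CG) method produces iterates
$$x_{k+1}=x_k+\alpha_kd_k,\qquad \alpha_k>0.\tag{1.2}$$
Write $f_k=f(x_k)$ and $g_k=g(x_k)$. The classical directions are $d_0=-g_0$ and $d_k=-g_k+\beta_kd_{k-1}$. The Fletcher–Reeves (FR) [8], conjugate descent (CD) [7] and Dai–Yuan (DY) [5] parameters are
$$\beta_k^{FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{CD}=-\frac{\|g_k\|^2}{g_{k-1}^Td_{k-1}},\qquad \beta_k^{DY}=\frac{\|g_k\|^2}{d_{k-1}^T(g_k-g_{k-1})}.$$
For fixed $0<c_1<c_2<1$, the standard Wolfe conditions read
$$f_{k+1}-f_k\le c_1\alpha_kg_k^Td_k,\tag{1.3}$$
$$g_{k+1}^Td_k\ge c_2g_k^Td_k.\tag{1.4}$$
The strong Wolfe conditions replace (1.4) by $|g_{k+1}^Td_k|\le-c_2g_k^Td_k$.

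A third term in $d_k$ can enforce descent for every step-length. Arman, Xu, Bayat and Long [2] proposed two such variants of CD, named NTTCD and MNTTCD. The first coincides with the modified FR method of Zhang, Zhou and Li [15]. Theorems 3.1 and 3.2 of [2] give
$$\liminf_{k\to\infty}\|g_k\|=0\tag{1.5}$$
for strong Wolfe steps, a bounded level set and a Lipschitz gradient. The proofs follow the pattern of Zoutendijk [16], Al-Baali [1] and Dai and Yuan [5], which in fact yields
$$\sum_{k\ge0}\frac1{S_k}<\infty,\qquad S_k=\sum_{i=0}^k\|g_i\|^{-2}.\tag{1.6}$$

Among recent works, Lucambio Pérez and Prudente [12] prove the analogue of (1.5) for vector FR and DY methods, with Lipschitz derivatives and without bounded level sets. Li, Ni and Zhang [11] treat non-Lipschitz gradients by changing $\beta_k$ so that an angle condition holds. Das Gupta, Freund, Sun and Taylor [6] give nonasymptotic bounds for FR on strongly convex functions. For the methods of [2] on general nonconvex functions, we know of no earlier restriction on $\{\|g_k\|\}$ beyond boundedness and (1.6).

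This paper finds all such restrictions. The question is modelled on the description of GMRES convergence curves by Greenbaum, Pták and Strakoš [10].

- Theorem 3.1 bounds a weighted variation of $\{\|g_k\|\}$. It needs standard Wolfe steps, a lower bound on $f$ and a concave modulus of continuity for $g$. It implies both theorems of [2], and for Lipschitz gradients it is strictly stronger than (1.6).
- Theorem 4.1, the main result, adds the converse for every modulus and every $n\ge2$. Each bounded positive sequence of finite weighted variation is generated, term by term, on some function of the corresponding class.
- These functions may have unbounded level sets. Under the hypotheses of [2], with $n\ge3$ and $c_1\le1/2$, Theorem 4.2 characterizes the nonincreasing lower bounds for $\|g_k\|$.

Section 2 sets out the algorithms and the weighted variation. Section 3 proves the necessary condition, Section 4 contains the constructions, and Section 5 concludes.

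## 2 Motivation and the algorithms

The directions of [2] are $d_0=-g_0$ and
$$d_k=-g_k+\beta_k^{CD}d_{k-1}+t_k\theta_kg_k,\qquad \theta_k=\frac{g_k^Td_{k-1}}{g_{k-1}^Td_{k-1}}.\tag{2.1}$$
NTTCD takes $t_k=1$. The formula used by MNTTCD gives $t_k\ge1$ if $g_k^Td_{k-1}>0$, and $t_k\le0$ otherwise. We allow any rule with
$$(t_k-1)\,g_k^Td_{k-1}\ge0,\tag{2.2}$$
which covers both methods.

**Algorithm 1: Three-term conjugate descent**

*Step 0:* Take $x_0\in\mathbb R^n$, $d_0=-g_0$ and $k=0$.
*Step 1:* If $g_k=0$, stop.
*Step 2:* Select $\alpha_k$ obeying (1.3)–(1.4), and form $x_{k+1}$ by (1.2).
*Step 3:* Increase $k$ by one, select $t_k$ obeying (2.2), form $d_k$ by (2.1), and return to Step 1.

A *run* is an infinite sequence generated in this way. A *modulus* is a continuous, concave, strictly increasing function $\omega$ from $[0,\infty)$ onto itself. The class $\mathcal F_\omega$ consists of the $C^1$ functions that are bounded below and satisfy, for some $L>0$,
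$$\|g(x)-g(y)\|\le L\,\omega(\|x-y\|)\tag{2.3}$$
on $\mathbb R^n$.

Let $a=\{a_k\}_{k\ge0}$ be a positive sequence and $S_k=\sum_{i\le k}a_i^{-2}$. For $i<j$, let $M_{ij}$ and $m_{ij}$ be the largest and smallest of $a_i,\dots,a_j$, and put
$$H_{ij}=\sum_{l=i}^{j-1}\frac1{\sqrt{S_l}},\qquad D_{ij}=M_{ij}-m_{ij}+\min\{m_{ij},H_{ij}\}.\tag{2.4}$$
For $\lambda>0$ define
$$T_0=0,\qquad T_j=\max_{0\le i<j}\big\{T_i+\omega^{-1}(\lambda D_{ij})\big\},\qquad V_\lambda(a)=\sum_{k\ge0}\frac{T_{k+1}-T_k}{\sqrt{S_k}}.\tag{2.5}$$
Thus $T_j$ is a discrete generalized variation in the style of Wiener and Young. It depends only on $a$, $\omega$ and $\lambda$.

The motivation is as follows. When $a_k=\|g_k\|$, we shall see that the gradient vector must move by a fixed multiple of $D_{ij}$ between iterations $i$ and $j$. For a suitable $\lambda$, the first $j$ steps then have total length at least $T_j$. Each unit of length in step $k$ lowers $f$ by at least $c_1/\sqrt{S_k}$, so $V_\lambda(a)$ must be finite.

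## 3 Convergence analysis

We use two assumptions.

**Assumption 3.1.** The function $f$ is bounded below. We put $\Delta=f_0-\inf f$.

**Assumption 3.2.** Inequality (2.3) holds on the level set $\{x:f(x)\le f_0\}$.

If this level set is bounded, both assumptions hold for every $C^1$ function. Indeed, $g$ is then bounded and uniformly continuous there, and we may take for $\omega(t)$ the least concave majorant of its modulus of continuity, plus $t$.

For a run we write
$$a_k=\|g_k\|,\quad u_k=\frac{d_k}{-g_k^Td_k},\quad U_k=\|u_k\|,\quad e_k=\frac{u_k}{U_k},\quad \sigma_k=\|x_{k+1}-x_k\|.$$
The first lemma is a form of the standard estimates in [2, 5, 15].

**Lemma 3.1.** *Every run satisfies $g_k^Td_k\le-a_k^2$ and $U_k^2\le S_k$. For $k\ge1$, the vector $u_k$ is a combination of $u_{k-1}$ and $-g_k$ with positive coefficients.*

*Proof.* The case $k=0$ is clear. Suppose $g_{k-1}^Td_{k-1}<0$. By (2.2), $\gamma_k:=1+(1-t_k)\theta_k\ge1$. From (2.1) we obtain $g_k^Td_k=-\gamma_ka_k^2$ and
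$$\gamma_ku_k=u_{k-1}-(\gamma_k-\theta_k)\frac{g_k}{a_k^2}.\tag{3.1}$$
Here $\theta_k\le c_2<\gamma_k$ by (1.4). The component of $u_k$ along $g_k$ has length $1/a_k$. Its component orthogonal to $g_k$ is that of $u_{k-1}$ divided by $\gamma_k$. Hence $U_k^2\le a_k^{-2}+U_{k-1}^2$. □

In this notation $g_k^Te_k=-1/U_k$, and the Wolfe conditions become
$$f_k-f_{k+1}\ge \frac{c_1\sigma_k}{U_k},\tag{3.2}$$
$$(g_{k+1}-g_k)^Te_k\ge\frac{1-c_2}{U_k}.\tag{3.3}$$
The next lemma shows that the gradient changes forced by (3.3) accumulate over a block of iterations.

**Lemma 3.2.** *For every run and all $i<j$,*
$$O:=\max_{i\le p,q\le j}\|g_p-g_q\|\ge\frac{1-c_2}{5}\,D_{ij}.$$

*Proof.* Write $m=m_{ij}$. Since $M_{ij}-m\le O$, it suffices to show that
$$O\ge\frac{1-c_2}{4}\min\{m,H_{ij}\}.\tag{3.4}$$
We may assume $O<(1-c_2)m/4$. Then (3.3) gives $1/U_l<m/4$ for $i\le l<j$.

Fix $l$ with $i<l<j$, and put $\nu=-g_l/a_l$, $\xi=\nu^Te_{l-1}$ and $\xi'=\nu^Te_l$. Then
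$$|\xi|\le\frac{1/U_{l-1}+O}{m}\le\frac12,\qquad 0<\xi'=\frac1{a_lU_l}\le\frac14.$$
By Lemma 3.1, $\xi'>\xi$, and there is a unit vector $\nu'\perp\nu$ with
$$e_{l-1}=\xi\nu+\sqrt{1-\xi^2}\,\nu',\qquad e_l=\xi'\nu+\sqrt{1-\xi'^2}\,\nu'.$$
The curve $t\mapsto(t,\sqrt{1-t^2})$ has speed at most $2$ on $[-\frac12,\frac12]$, so $\|e_l-e_{l-1}\|\le2(\xi'-\xi)$. Consequently
$$\frac m2\|e_l-e_{l-1}\|\le g_l^T(e_{l-1}-e_l)\le g_i^T(e_{l-1}-e_l)+\frac m4\|e_l-e_{l-1}\|.$$
Summing over $l$ and using $g_i^Te_i<0$, we get
$$\frac m4\sum_{l=i+1}^{j-1}\|e_l-e_{l-1}\|\le g_i^T(e_i-e_{j-1})\le\frac1{U_{j-1}}+O\le\frac m2.$$
Now Lemma 3.1, (3.3) and summation by parts give
$$\begin{aligned}(1-c_2)H_{ij}&\le\sum_{l=i}^{j-1}(g_{l+1}-g_l)^Te_l\\&=(g_j-g_i)^Te_{j-1}+\sum_{l=i+1}^{j-1}(g_l-g_i)^T(e_{l-1}-e_l)\le3O.\end{aligned}$$
This proves (3.4). □

**Lemma 3.3.** *Let $a$ be a positive sequence.*

*(a) If $p_k,q_k\ge0$ and $\sum_{k<j}p_k\le\sum_{k<j}q_k$ for all $j$, then $\sum_k p_k/\sqrt{S_k}\le\sum_k q_k/\sqrt{S_k}$.*

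*(b) If $\omega(t)=t$, then $\frac\lambda2B(a)\le V_\lambda(a)\le\lambda B(a)$, where*
$$B(a)=\sum_{k\ge0}\Big(\frac1{S_k}+\frac{|a_{k+1}-a_k|}{\sqrt{S_k}}\Big).$$

*Proof.* Part (a) is Abel summation, since $S_k^{-1/2}$ decreases.

For (b), let $\delta_k=|a_{k+1}-a_k|+S_k^{-1/2}$. We have $D_{ij}\le\sum_{l=i}^{j-1}\delta_l$, so $T_j\le\lambda\sum_{l<j}\delta_l$ by induction. The upper bound follows from (a). Since $a_k\ge S_k^{-1/2}$,
$$D_{k,k+1}=\min\{M_{k,k+1},\delta_k\}\ge\max\{|a_{k+1}-a_k|,S_k^{-1/2}\}\ge\delta_k/2.$$
Thus $T_{k+1}-T_k\ge\lambda\delta_k/2$, which gives the lower bound. □

**Theorem 3.1.** *Let Assumptions 3.1 and 3.2 hold, and put $\lambda=(1-c_2)/(5L)$. The gradient norms of every run of Algorithm 1 satisfy*
$$V_\lambda(a)\le\frac{\Delta}{c_1}.\tag{3.5}$$
*In particular, (1.5) holds. If $\omega(t)=t$, then*
$$\sum_{k\ge0}\Big(\frac1{S_k}+\frac{\big|\|g_{k+1}\|-\|g_k\|\big|}{\sqrt{S_k}}\Big)\le\frac{10L\Delta}{c_1(1-c_2)}.\tag{3.6}$$

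*Proof.* Let $\ell_j=\sum_{k<j}\sigma_k$. All iterates lie in the level set, so Lemma 3.2 gives $\lambda D_{ij}\le\omega(\ell_j-\ell_i)$. Induction in (2.5) yields $T_j\le\ell_j$. By Lemmas 3.3(a) and 3.1 and by (3.2),
$$V_\lambda(a)\le\sum_k\frac{\sigma_k}{\sqrt{S_k}}\le\sum_k\frac{\sigma_k}{U_k}\le\frac\Delta{c_1}.$$
Lemma 3.3(b) then gives (3.6).

Suppose that $a_k\ge\epsilon>0$ for all $k$. Take $i=(p-1)^2$ and $j=p^2$ with $p\ge1$. Then $S_l\le p^2/\epsilon^2$ for $l<j$, so $H_{ij}\ge(2p-1)\epsilon/p\ge\epsilon$ and $D_{ij}\ge\epsilon$. The indices $i\le k<j$ therefore contribute at least $\epsilon\,\omega^{-1}(\lambda\epsilon)/p$ to $V_\lambda(a)$. Summing over $p$ contradicts (3.5). Hence $\inf_k a_k=0$, which is (1.5) because every $a_k$ is positive. □

## 4 Attainable convergence curves

As in the worst-case examples of [4], we first prescribe iterates, values and gradients, and then interpolate.

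**Lemma 4.1.** *Let $E\subset\mathbb R^n$, and let $F:E\to\mathbb R$ and $G:E\to\mathbb R^n$ be bounded. Suppose that, for some $K$ and all $x,y\in E$,*
$$\begin{aligned}\|G(x)-G(y)\|&\le K\omega(\|x-y\|),\\ |F(x)-F(y)-G(y)^T(x-y)|&\le K\|x-y\|\,\omega(\|x-y\|).\end{aligned}\tag{4.1}$$
*Then some bounded $f\in\mathcal F_\omega$ has $f=F$ and $g=G$ on $E$.*

*Proof.* By the Whitney–Glaeser theorem ([9]; see also [3, Theorem 1.1]), (4.1) implies that there is a $C^1$ function with these values and gradients that satisfies (2.3) on $\mathbb R^n$. This function and its gradient are bounded within distance $2$ of $E$. Multiply it by a smooth cutoff with bounded first and second derivatives, equal to $1$ near $E$ and to $0$ at distance at least $1$ from $E$. Since $\min\{t,1\}\le\omega(t)/\omega(1)$, the product satisfies (2.3) with a larger constant. □

Both constructions below produce sequences with $u_{-1}=0$ and
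$$g_k^Tu_{k-1}=0,\qquad u_k=u_{k-1}-\frac{g_k}{a_k^2},\qquad x_{k+1}=x_k+\sigma_k\frac{u_k}{U_k},\quad\sigma_k>0.\tag{4.2}$$
Then $\theta_k=0$ and $U_k^2=S_k$. By (3.1), a sequence satisfying (4.2) and (3.2) is a run with strong Wolfe steps, whatever the rule for $t_k$.

**Theorem 4.1.** *Fix $n\ge2$, a modulus $\omega$, constants $0<c_1<c_2<1$ and a rule for $t_k$ satisfying (2.2). For a positive sequence $a$, the following are equivalent.*

*(i) Some run on some $f\in\mathcal F_\omega$ has $\|g_k\|=a_k$ for all $k$.*

*(ii) The sequence $a$ is bounded, and $V_\lambda(a)<\infty$ for some $\lambda>0$.*

*(iii) Statement (i) holds for a run in which every step satisfies the strong Wolfe conditions and $\alpha_k$ is the first positive stationary point of $\alpha\mapsto f(x_k+\alpha d_k)$.*

*For $\omega(t)=t$, condition (ii) says that $a$ is bounded and $B(a)<\infty$.*

*Proof.* Clearly (iii) implies (i). If (i) holds, then $V_\lambda(a)<\infty$ for the $\lambda$ of Theorem 3.1, and $a$ is bounded because
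$$\inf f\le f(x_k-g_k/a_k)\le f_0-a_k+L\omega(1).$$
The last assertion is Lemma 3.3(b). It remains to derive (iii) from (ii). We work in a plane in $\mathbb R^n$, in which $J$ denotes rotation by $\pi/2$.

*Step 1: Directions.* Put $U_{-1}=0$ and $U_k=\sqrt{S_k}$. Define $\psi_k\in(0,\pi/2]$ by $\cos\psi_k=U_{k-1}/U_k$. Then
$$\sin\psi_k=\frac1{a_kU_k},\qquad \psi_k\le\frac{\pi}{2a_kU_k}.\tag{4.3}$$
Let $\Theta=\arccos(1/8)$, and call $k$ *sharp* if $\psi_k>\Theta$. The index $0$ is sharp, and $U_k>8U_{k-1}$ at every sharp index.

Start from a unit vector $e_{-1}$, and obtain $e_k$ by rotating $e_{k-1}$ through the angle $\chi_k\psi_k$. The signs $\chi_k=\pm1$ are chosen as follows. Put $\chi_0=1$. For $k\ge1$, let $p$ be the last sharp index before $k$, and let $\phi$ be the signed angle from $e_p$ to $e_{k-1}$. Inductively, $|\phi|\le\Theta$.

- If $k$ is not sharp and $|\phi+\chi_{k-1}\psi_k|\le\Theta$, put $\chi_k=\chi_{k-1}$.
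- If $k$ is not sharp and this inequality fails, put $\chi_k=-\chi_{k-1}$. Here $\chi_{k-1}\phi>\Theta-\psi_k\ge0$, so again $|\phi+\chi_k\psi_k|\le\Theta$.
- If $k$ is sharp, choose $\chi_k$ with $\chi_k\phi\le0$.

For a sharp index $p$, let $p'$ be the next one, with $p'=\infty$ if there is none. The rules give
$$e_l^Te_p\ge\tfrac18\quad(p\le l<p'),\qquad e_{p'}^Te_p\ge0\quad(\text{if }p'<\infty).\tag{4.4}$$
Define $u_k=U_ke_k$ and $g_k=-\chi_ka_kJe_{k-1}$. Then $\|g_k\|=a_k$, and the first two relations in (4.2) follow from (4.3).

*Step 2: Sign changes.* Call $q\ge1$ a *switch* if $\chi_q\ne\chi_{q-1}$. Put $q^-=0$ for the first switch. For any later switch, put $q^-=r-1$, where $r$ is the preceding switch. We claim that
$$a_q\le2D_{q^-q}\le\frac2\lambda\,\omega(T_q-T_{q^-}).\tag{4.5}$$
The second inequality follows from (2.5). For the first, it suffices to show that $H_{q^-q}\ge m_{q^-q}/2$.

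For the first switch this holds because $H_{0q}\ge a_0$. For a later switch we have $\psi_r+\dots+\psi_q>\Theta$. This is immediate if one of $r,\dots,q$ is sharp. Otherwise these indices share the same reference vector $e_p$, and by symmetry we may assume $\chi_r=1$. The angle from $e_p$ to $e_{r-1}$ is then negative, while adding $\psi_r+\dots+\psi_q$ to it gives more than $\Theta$. By (4.3) and $U_l\ge U_{l-1}$,
$$H_{q^-q}\ge\frac{2\Theta}{\pi}\,m_{q^-q}\ge\frac12m_{q^-q},$$
and (4.5) follows.

*Step 3: Lengths.* Put $\tau_k=T_q-T_{q^-}$ if $q=k+1$ is a switch, and $\tau_k=T_{k+1}-T_k$ otherwise. In both cases $\tau_k\ge T_{k+1}-T_k>0$. Each interval $[l,l+1]$ lies in at most two of the intervals $[q^-,q]$, so $\sum_{k<j}\tau_k\le3T_j$. Lemma 3.3(a) gives $\sum_k\tau_k/U_k\le3V_\lambda(a)$.

Set $\ell_0=0$ and $\ell_{k+1}=\ell_k+\sigma_k$, where
$$\sigma_k=\begin{cases}\tau_k+3\ell_k,&k\text{ sharp},\\ \tau_k,&\text{otherwise}.\end{cases}$$
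The sum of $1/U_k$ over the sharp indices $k>l$ is at most $1/(7U_l)$. Exchanging the order of summation, we obtain
$$\sum_{k\le j}\frac{\sigma_k}{U_k}\le3V_\lambda(a)+\frac37\sum_{l\le j}\frac{\sigma_l}{U_l}$$
for every $j$. Therefore
$$\sum_{k\ge0}\frac{\sigma_k}{U_k}<\infty.\tag{4.6}$$

We next show that
$$\|g_j-g_i\|\le\frac6\lambda\,\omega(\ell_j-\ell_i)\qquad(i<j).\tag{4.7}$$
Note that $\lambda D_{ij}\le\omega(T_j-T_i)\le\omega(\ell_j-\ell_i)$. If there is no switch in $(i,j]$, then (4.3) gives
$$\|g_j-g_i\|\le2(M_{ij}-m_{ij})+m_{ij}\min\Big\{2,\sum_{l=i}^{j-1}\psi_l\Big\}\le2D_{ij}.$$
If $q\in(i,j]$ is a switch, then (4.5) gives
$$\|g_j-g_i\|\le a_i+a_j\le2D_{ij}+2a_q\le2D_{ij}+\frac4\lambda\,\omega(\sigma_{q-1}).$$
Both cases yield (4.7).

*Step 4: Separation of the path.* Put $x_0=0$ and $x_{k+1}=x_k+\sigma_ke_k$. Let $X(s)$ be the polygonal path through these points, parametrized by length, so that $X(\ell_k)=x_k$. We claim that
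$$\|X(s')-X(s)\|\ge\frac{s'-s}{17}\qquad(s<s').\tag{4.8}$$

First let $\ell_{p+1}\le s'\le\ell_{p'}$ for a sharp index $p$. Then
$$(X(s')-X(s))^Te_p\ge\frac{s'-s}{8}.\tag{4.9}$$
For $s\ge\ell_p$ this follows from (4.4). For $s<\ell_p$ we have $\sigma_p\ge3(\ell_p-s)$. The part of the path between $s$ and $\ell_{p+1}$ thus contributes at least $\sigma_p-(\ell_p-s)\ge(\ell_{p+1}-s)/2$, and (4.4) applies to the rest.

Otherwise $s'$ lies on a segment with a sharp index. If $s$ lies on the same segment, (4.8) is clear. If not, write this index as $p'$, where $p$ is the preceding sharp index, and put $b=\ell_{p'}-s$. By (4.9) at $\ell_{p'}$ and by (4.4), the distance in (4.8) is at least $b/8$. By the triangle inequality, it is also at least $s'-s-2b$. These two bounds imply (4.8).

*Step 5: Interpolation.* Choose an integer $N\ge1$ with $N/(N+1)\ge c_1$. Define
$$G(\ell_k+t\sigma_k)=(1-t^N)g_k+t^Ng_{k+1}\quad(0\le t\le1),\qquad F(s)=\int_0^sG(r)^TX'(r)\,dr.$$
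On the $k$th segment $G^Te_k=-(1-t^N)/U_k$, which is negative until $t=1$. Also
$$F(\ell_k)-F(\ell_{k+1})=\frac N{N+1}\,\frac{\sigma_k}{U_k}.\tag{4.10}$$
Thus $F$ is bounded by (4.6), and $G$ is bounded because $a$ is.

Concavity gives $t\,\omega(\sigma_k)\le\omega(t\sigma_k)$ for $0\le t\le1$. By (4.7), $G$ therefore has modulus $(6N/\lambda)\omega$ on each segment. Splitting a general interval at its first and last vertices, we get
$$\|G(s')-G(s)\|\le K\omega(|s'-s|),\qquad K=6(2N+1)/\lambda.$$
Integration along the path gives
$$|F(s')-F(s)-G(s)^T(X(s')-X(s))|\le K|s'-s|\,\omega(|s'-s|).$$
By (4.8), $X$ is injective, so $F$ and $G$ are functions on the path. Since $\omega(17t)\le17\omega(t)$, they satisfy (4.1) with constant $17^2K$.

Let $f$ be the extension given by Lemma 4.1. Relations (4.2) hold, and (4.10) gives (3.2). The derivative along each segment first vanishes at its endpoint. This proves (iii). □

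**Example 4.1.** Let $\omega(t)=t$, $n\ge2$ and $r>0$.

(a) For $a_k=(2+(-1)^k)(k+1)^{-r}$, the sum $S_k$ has order $k^{1+2r}$, so (1.6) holds for every $r$. The second term in $B(a)$ has order $k^{-1/2-2r}$. Hence this sequence is attainable exactly when $r>1/4$, and (3.6) is strictly stronger than (1.6).

(b) For a nonincreasing sequence, the second part of $B(a)$ always converges. Such a sequence is attainable exactly when $\sum_k1/S_k<\infty$. This includes $(k+1)^{-r}$ for every $r$, and $(\log(k+2))^{-r}$ exactly for $r>1/2$.

**Remark 4.1.** The restriction $n\ge2$ is necessary, since in one variable the steps in (iii) end at a zero of $g$.

**Remark 4.2.** The DY direction is a positive multiple of (3.1) with $\gamma_k=1$. So DY has the same runs as NTTCD, and Theorem 4.1 applies to it. The theorem also holds for FR with strong Wolfe steps and $c_2<1/2$. In that setting, Al-Baali's estimates [1]
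$$-g_k^Td_k\ge\frac{1-2c_2}{1-c_2}\,a_k^2,\qquad \|d_k\|^2\le\frac{1+c_2}{1-c_2}\,a_k^4S_k$$
give $U_k\le C\sqrt{S_k}$, and $u_k$ is still a positive combination of $u_{k-1}$ and $-g_k$. Only the constants in Lemma 3.2 and Theorem 3.1 change, and (4.2) also describes an FR iteration.

We now impose bounded level sets, as in [2]. The construction joins spirals of the kind Powell [13] used to show that FR can be slow. Their positions come from a Cantor-type arrangement, in the spirit of Whitney [14].

**Theorem 4.2.** *Let $n\ge3$ and $c_1\le1/2$, fix a rule satisfying (2.2), and let $\{\epsilon_k\}$ be positive and nonincreasing. There exist a function with Lipschitz gradient and bounded level sets, and a run on it with strong Wolfe steps, such that $\|g_k\|\ge\epsilon_k$ for all $k$, if and only if*
$$\sum_{k\ge0}\frac{\epsilon_k^2}{k+1}<\infty.\tag{4.11}$$

*Proof.* Such a run has $S_k\le(k+1)/\epsilon_k^2$, so (3.6) implies (4.11). Conversely, assume (4.11).

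*Step 1: Scales and targets.* Put $b_1=\epsilon_0$ and $b_j=\max\{\frac34b_{j-1},\epsilon_{2^j}\}$ for $j\ge2$. This sequence is nonincreasing. Cauchy condensation gives $\sum_j\epsilon_{2^j}^2<\infty$, and so $h_j:=\sum_{l\ge j}b_l^2$ is finite.

There is a bounded sequence $z_j\in\mathbb R^3\subset\mathbb R^n$ with
$$\|z_i-z_j\|\ge24\sqrt{h_i-h_j}\qquad(i<j).\tag{4.12}$$
To see this, identify the base-$8$ digits $\delta_m$ of $t\in[0,1)$ with the points of $\{0,1\}^3$, and put $Q(t)=\sum_{m\ge1}(2/5)^m\delta_m$. If $t$ and $t'$ first differ in digit $m$, then $\|Q(t)-Q(t')\|\ge(2/5)^m/3$ and $|t-t'|\le8^{1-m}$. Hence $\|Q(t)-Q(t')\|^2\ge|t-t'|/72$. We take for $z_j$ a large fixed multiple of $Q(h_j/(2h_1))$.

Let $R=\operatorname{diam}\{z_j\}+4b_1$ and $\Lambda_j=2^jR/b_1^2$. Since $b_j\ge(3/4)^{j-1}b_1$,
$$b_j^2\Lambda_j\ge R,\qquad b_j\Lambda_{j-1}\ge4(3/2)^{j-1}.\tag{4.13}$$

*Step 2: The run.* Put $x_1=z_1$. Take $x_0$ at distance more than $7b_1$ from every $z_j$, and let $-g_0$ have norm $b_1$ and point from $x_0$ to $x_1$. Set $f_1=0$ and $f_0=\sigma_0/U_0$.

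The points $x_1,x_2,\dots$ are grouped into stages. Stage $j$ begins at an iterate $w_j$ with $\|w_j-z_j\|\le4b_j$, where $w_1=x_1$. This point is reached along a vector $u$ of norm $W_{j-1}$, with $W_{j-1}\ge\Lambda_{j-1}$ if $j\ge2$.

Take a plane through $w_j$ and $z_{j+1}$ parallel to $u$. Choose $p_j$ in it with $\|p_j-w_j\|=b_j$ and $p_j-w_j\perp u$. At the points of this stage, prescribe
$$r_k=\|x_k-p_j\|,\qquad f_k=C_j+b_jr_k,\qquad g_k=b_j(x_k-p_j)/r_k,$$
where $C_j$ is fixed by the value at $w_j$.

If $g_k\perp u_{k-1}$, then (4.2) turns the direction towards $p_j$ through an angle $\psi_k$ with
$$\tan\psi_k=\frac1{b_jU_{k-1}},\qquad U_k=\frac{U_{k-1}}{\cos\psi_k}=\frac1{b_j\sin\psi_k}.$$
Unless the stage ends at $k$, let $x_{k+1}$ be the point of the new ray closest to $p_j$. Then $g_{k+1}\perp u_k$, $r_{k+1}=r_k\cos\psi_k$ and $\sigma_k=r_k\sin\psi_k$. Condition (3.2) holds because
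$$f_k-f_{k+1}=b_jr_k(1-\cos\psi_k)\ge\tfrac12b_jr_k\sin^2\psi_k=\frac{\sigma_k}{2U_k}.$$

End the stage at its first index $k$ for which $U_{k-1}\ge\Lambda_j$ and the angle between $u_k$ and $z_{j+1}-w_j$ is at most $\psi_k$. Such an index exists: otherwise $U_k^2$ would grow linearly, and the direction would turn in one sense through an infinite total angle. At this index put
$$\sigma_k=\|z_{j+1}-w_j\|\le R,\qquad w_{j+1}=x_{k+1}=x_k+\sigma_ke_k,\qquad f_{k+1}=f_k-\sigma_k/U_k.$$
By (4.13), $\psi_k\le b_j/R$. Hence
$$\|w_{j+1}-z_{j+1}\|\le\|x_k-w_j\|+R\psi_k\le3b_j\le4b_{j+1}.$$
Also $W_j=U_k\ge\Lambda_j$, so the construction continues.

All points of stage $j$ lie within $6b_j$ of $z_j$. The decrease of $f$ from $w_j$ to $w_{j+1}$ is at most $b_j^2+R/\Lambda_j\le2b_j^2$.

*Step 3: Interpolation.* In a stage $j\ge2$ we have $\tan\psi_k\le1/4$ by (4.13), so each step multiplies $U$ by less than $2$. At the first index of the stage with $U_{k-1}\ge\Lambda_j$, we therefore have $U_{k-1}\le4W_{j-1}$. The remaining turning angles sum to less than $7$, and $1/\cos\psi_k\le e^{\psi_k}$. Thus $W_j\le4e^7W_{j-1}$.

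Within stage $j$ we have $r_kU_{k-1}=b_jW_{j-1}$, and the first stage is finite. So there is $\rho>0$, independent of $j$, with $r_k\ge\rho b_j$ throughout stage $j$. Replacing $b_jr$ by $r^2/(2\rho)+\rho b_j^2/2$ for $r\le\rho b_j$ shows that the data of each stage come from a function with $(1/\rho)$-Lipschitz gradient.

Now take two points from stages $i<j$, and put $\delta=\sqrt{h_i-h_j}\ge b_i$. By (4.12) their distance is at least $12\delta$. Their gradients have norm at most $\delta$, and their values differ by at most $4\delta^2$. Finally, $x_0$ is at distance at least $b_1$ from all other points, and all the data are bounded.

Hence (4.1) holds with $\omega(t)=t$. Apply Lemma 4.1 and add $\max\{0,\|x\|-R'\}^2$, where $R'>\sup_k\|x_k\|$. The resulting function has a Lipschitz gradient and bounded level sets, and $\{x_k\}$ is a run on it with strong Wolfe steps.

*Step 4: The lower bound.* At $x_0$ and in the first stage, $\|g_k\|=\epsilon_0\ge\epsilon_k$. In a stage $j\ge2$ we have $\Lambda_{j-1}^2\le S_{k-1}\le k/b_j^2$. By (4.13), $k\ge16(9/4)^{j-1}\ge2^j$. Therefore $\|g_k\|=b_j\ge\epsilon_{2^j}\ge\epsilon_k$. □

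## 5 Conclusion

For NTTCD, MNTTCD and every other rule satisfying (2.2), the statement $\liminf\|g_k\|=0$ follows from the weighted variation bound (3.5). On each class $\mathcal F_\omega$ with $n\ge2$, boundedness and finiteness of this variation are the only restrictions on the gradient norms of an infinite run. In particular, the two methods of [2] have the same attainable sequences, and strong Wolfe steps give the same sequences as standard ones.

For Lipschitz gradients and bounded level sets, we have determined the nonincreasing lower bounds when $n\ge3$ and $c_1\le1/2$. A term-by-term characterization under bounded level sets is not obtained here.

## References

[1] M. Al-Baali, Descent property and global convergence of the Fletcher–Reeves method with inexact line search, IMA Journal of Numerical Analysis. **5**, 121–124 (1985).

[2] L. Arman, Y. Xu, M. R. Bayat and L. Long, Solving unconstrained optimization problems with some three-term conjugate gradient methods, Tamkang Journal of Mathematics. **54(2)**, 139–154 (2023).

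[3] D. Azagra and C. Mudarra, $C^{1,\omega}$ extension formulas for 1-jets on Hilbert spaces, arXiv:1912.13317.

[4] C. Cartis, N. I. M. Gould and Ph. L. Toint, Worst-case evaluation complexity and optimality of second-order methods for nonconvex smooth optimization, arXiv:1709.07180 (2017).

[5] Y. H. Dai and Y. Yuan, A nonlinear conjugate gradient method with a strong global convergence property, SIAM Journal on Optimization. **10**, 177–182 (1999).

[6] S. Das Gupta, R. M. Freund, X. A. Sun and A. Taylor, Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses, arXiv:2301.01530 (2023).

[7] R. Fletcher, Practical Methods of Optimization, John Wiley & Sons, New York, 1987.

[8] R. Fletcher and C. Reeves, Function minimization by conjugate gradients, Computer Journal. **7**, 149–154 (1964).

[9] G. Glaeser, Étude de quelques algèbres tayloriennes, Journal d'Analyse Mathématique. **6**, 1–124 (1958).

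[10] A. Greenbaum, V. Pták and Z. Strakoš, Any nonincreasing convergence curve is possible for GMRES, SIAM Journal on Matrix Analysis and Applications. **17**, 465–469 (1996).

[11] B. Li, T. Ni and Z. Zhang, A modified nonlinear conjugate gradient algorithm for functions with non-Lipschitz gradient, arXiv:2204.07930 (2022).

[12] L. R. Lucambio Pérez and L. F. Prudente, On the Fletcher–Reeves and Dai–Yuan conjugate gradient methods for vector optimization, arXiv:2611.37617 (2026).

[13] M. J. D. Powell, Restart procedures for the conjugate gradient method, Mathematical Programming. **12**, 241–254 (1977).

[14] H. Whitney, A function not constant on a connected set of critical points, Duke Mathematical Journal. **1**, 514–517 (1935).

[15] L. Zhang, W. Zhou and D. Li, Global convergence of a modified Fletcher–Reeves conjugate gradient method with Armijo-type line search, Numerische Mathematik. **104**, 561–572 (2006).

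[16] G. Zoutendijk, Nonlinear programming, computational methods. In: J. Abadie (ed.) Integer and Nonlinear Programming, North-Holland, Amsterdam. 37–86 (1970).
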